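\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cited}[theorem]{Cited Result}
\newtheorem*{problem*}{Problem}
\newtheorem*{remark*}{Remark}

\newcommand{\m}{\mathfrak{m}}
\newcommand{\Z}{\mathbb{Z}}

\title{An Elementary Resolution of Anderson's Problem with Dual Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work of Ju et al.\ answered a question of D.~D.~Anderson by showing that a weakly quasi-complete Noetherian local ring need not be quasi-complete. However, the two counterexamples given there depend on a transfinite construction of Jensen and on a pathological ring of Nagata, respectively. In this paper, we show that $\Z_{(p)}[x,y]/(x^2,y^2)$ is already a counterexample. The proof consists of two short lemmas. The first says that adjoining a square-zero variable preserves weak quasi-completeness. The second says that adjoining two such variables to a non-complete ring never gives a quasi-complete ring. Both are proved from the definitions, and the only theorem cited in the proof is Krull's intersection theorem. The example has dimension one, which is the least possible.
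\end{abstract}

\section{Introduction}

A classical lemma of Chevalley \cite[Lemma~7]{chevalley} says that, in a complete Noetherian local ring, a descending chain of ideals with zero intersection tends to zero in the adic topology. Local rings with this property are called weakly quasi-complete. Those in which every descending chain tends to its intersection are called quasi-complete. Anderson asked in 2014 whether the two classes coincide \cite[Problem~8a]{cahen}. In 2026, Ju et al.\ \cite[Theorem~1]{ju} showed that they do not, with a proof found by the agent Rethlas and verified in Lean~4.

However, the counterexamples in \cite{ju} take considerable work to construct and verify. Both are domains. A domain that is a counterexample must be non-complete and of dimension at least two, yet it must meet every nonzero prime ideal of its completion. Such domains are hard to come by.

We avoid this difficulty by allowing nilpotent elements, as both Anderson's question and the theorem of \cite{ju} do. It then suffices to start from any non-complete discrete valuation ring (DVR) and pass twice to the ring of dual numbers. The full proof takes about a page.

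Section~\ref{sec:related} describes the earlier proofs and the ideas we borrow. Section~\ref{sec:main} states the theorem and outlines the argument. Section~\ref{sec:additional} records two supplements, and Section~\ref{sec:conclusion} concludes. The complete proof of the theorem is in Appendix~\ref{app:proof}.

\section{Related Work}\label{sec:related}

\subsection{Earlier Counterexamples}

We know of two earlier proofs. The first \cite[Appendix~A]{ju}, also presented in \cite[Section~3.3]{jiang}, takes a local UFD with completion $\mathbb{C}[[x,y,z]]/(x^2-yz)$ and trivial generic formal fiber, and applies criteria of Farley \cite{farley} and Anderson \cite{anderson}. The UFD comes from a theorem of Jensen \cite{jensen}, proved by a transfinite recursion that builds on Heitmann \cite{heitmann} and Loepp \cite{loepp}. This construction accounts for about 15{,}000 of the roughly 19{,}000 lines of the formalization.

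The second proof, produced by GPT-5.4 Pro and recorded in \cite[Appendix~D]{ju}, is the simpler of the two. It uses Nagata's ring $K^p[[X,Y]][K]$, where $K=\mathbb{F}_p(u_1,u_2,\dots)$, and quotes from \cite{nagata} that this is a regular local ring with completion $K[[X,Y]]$. It then proves a criterion for weak quasi-completeness by inverse limits and faithful flatness. Finally, it shows that a quotient violates the criterion, using Weierstrass division and a purely inseparable field extension. None of these ingredients is needed in Appendix~\ref{app:proof}.

\subsection{Square-Zero Extensions and Irrational Slopes}

Square-zero extensions have been suggested for this problem before. The first plan drafted by Rethlas \cite[Section~4.3, Plan~A]{ju} sought a weakly quasi-complete square-zero extension or idealization of a ring that lacks the property, such as $k[X,Y]_{(X,Y)}$. That attempt was unsuccessful. We instead extend a ring that already has the property.

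The quasi-completeness of DVRs is well known \cite{anderson}. Our chain of ideals rests on another familiar observation, long used in the theory of torsion-free abelian groups: a line of irrational slope in $\Z_p^2$ contains no nonzero rational vector, although rational lines approximate it to every order. To our knowledge, Lemma~\ref{lem:dual} and the resulting counterexample have not appeared before.

\section{Elementary Resolution of Anderson's Problem}\label{sec:main}

\subsection{Anderson's problem}

All rings are commutative with identity, and $\m_R$ denotes the maximal ideal of a local ring $R$. For $R$ Noetherian and local, the two properties are defined as follows.
\begin{enumerate}
\item $R$ is \emph{quasi-complete} if, given ideals $A_1\supseteq A_2\supseteq\cdots$ and $k\ge1$, some $n$ satisfies
\[
A_n\subseteq\Bigl(\bigcap_{j\ge1}A_j\Bigr)+\m_R^k .
\]
\item $R$ is \emph{weakly quasi-complete} if, given ideals $A_1\supseteq A_2\supseteq\cdots$ with zero intersection and $k\ge1$, some $n$ satisfies $A_n\subseteq\m_R^k$.
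\end{enumerate}

\begin{problem*}[{Anderson, \cite[Problem~8a]{cahen}}]
Is every weakly quasi-complete Noetherian local ring quasi-complete?
\end{problem*}

We prove the negative answer \cite[Theorem~1]{ju} in the following explicit form.

\begin{theorem}\label{thm:main}
Let $V$ be a DVR that is not complete, for example $V=\Z_{(p)}$. Then
\[
R=V[x,y]/(x^2,y^2)
\]
is a Noetherian local ring that is weakly quasi-complete but not quasi-complete.
\end{theorem}

\subsection{Overview of the proof}

The proof has two independent parts.
\begin{enumerate}
\item[A.] \emph{Weak quasi-completeness passes from $B$ to $B[x]/(x^2)$.} Consider the elements $a+bx$ of a chain with zero intersection. Multiplying by $x$ shows that the coefficients $a$ tend to zero. Since ideals are closed, the coefficients $b$ must then tend to zero as well.
\item[B.] \emph{If $B$ is not complete, then $B[x,y]/(x^2,y^2)$ is not quasi-complete.} A Cauchy sequence $(s_n)$ without a limit gives a chain whose $n$th member contains $y-s_nx$. An element of the intersection close to $y-s_nx$ would supply a limit for the sequence.
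\end{enumerate}
The chain in part~B does not conflict with part~A, because all of its members contain $xy$.

\section{Additional Results}\label{sec:additional}

The ring $\Z_{(p)}[x,y]/(x^2,y^2)$ is a one-dimensional complete intersection, essentially of finite type over $\Z$. No counterexample has smaller dimension, since descending chains in an Artinian ring stabilize.

The examples in \cite{ju} are two-dimensional UFDs, whereas ours is not reduced. Although the problem does not ask for a domain, part~B also leads quickly to one. The following supplement is proved in Appendix~\ref{app:regular} and plays no role in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:regular}
For every prime $p$, there is a DVR $V$ of characteristic $p$ such that the three-dimensional regular local ring $V[[x,y]]$ is weakly quasi-complete but not quasi-complete.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

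We have shown that Anderson's question has a counterexample which is free of rank four over any given non-complete DVR. Its verification needs only Krull's intersection theorem and a comparison of coefficients. Thus the two forms of quasi-completeness already differ among very ordinary local rings, and no control of formal fibers is needed to separate them.

\appendix

\section{Mathematical Proof of the Main Theorem}\label{app:proof}

\subsection*{Preliminaries}

Let $B$ be a Noetherian local ring. The ring $B[x]/(x^2)=B\oplus Bx$ is Noetherian because it is a finite $B$-module. It is local, with maximal ideal $\m_B\oplus Bx$, because $x$ is nilpotent. Repeating the construction gives the Noetherian local ring $B[x,y]/(x^2,y^2)$, which has $B$-basis $1,x,y,xy$.

\begin{cited}[{Krull's intersection theorem, \cite[Theorem~8.10]{matsumura}}]\label{cited:krull}
Every ideal $I$ of a Noetherian local ring $S$ satisfies $\bigcap_{k\ge1}(I+\m_S^k)=I$.
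\end{cited}

\subsection*{Adjoining one square-zero variable}

\begin{lemma}\label{lem:dual}
If a Noetherian local ring $B$ is weakly quasi-complete, then so is $S=B[x]/(x^2)$.
\end{lemma}

\begin{proof}
Let $A_1\supseteq A_2\supseteq\cdots$ be ideals of $S$ with zero intersection. Define two descending chains of ideals of $B$ by
\[
C_n=\{a\in B: ax\in A_n\},\qquad
D_n=\{b\in B: a+bx\in A_n\text{ for some }a\in B\}.
\]
Since $x(a+bx)=ax$, we have
\begin{equation}\label{eq:coefficients}
a+bx\in A_n\quad\Longrightarrow\quad a\in C_n\ \text{ and }\ b\in D_n .
\end{equation}
The $C_n$ have zero intersection because the $A_n$ do. Hence, for each $k$, the hypothesis on $B$ gives $C_n\subseteq\m_B^k$ for all large $n$.

We claim that the $D_n$ also have zero intersection. Let $b\in\bigcap_nD_n$, and fix $j,k\ge1$. Choose $n\ge j$ with $C_n\subseteq\m_B^k$, and then $a\in B$ with $a+bx\in A_n$. By \eqref{eq:coefficients}, $a\in\m_B^k$, so
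\[
bx=(a+bx)-a\in A_j+\m_S^k .
\]
As $k$ is arbitrary, Cited Result~\ref{cited:krull} gives $bx\in A_j$. As $j$ is arbitrary, $bx=0$, and so $b=0$.

The hypothesis on $B$ now applies to both chains. Given $k$, both $C_n$ and $D_n$ lie in $\m_B^k$ for large $n$, and then $A_n\subseteq\m_S^k$ by \eqref{eq:coefficients}.
\end{proof}

\subsection*{Adjoining two square-zero variables}

\begin{lemma}\label{lem:slope}
If a Noetherian local ring $B$ is not complete, then $R=B[x,y]/(x^2,y^2)$ is not quasi-complete.
\end{lemma}

\begin{proof}
Since $B$ is not complete, it contains a sequence $(s_n)$ with $s_{n+1}-s_n\in\m_B^n$ that has no limit in $B$. Put
\[
A_n=\{\,bx+cy+dxy:\ b,c,d\in B,\ \ b+cs_n\in\m_B^n\,\}.
\]
This is a $B$-submodule of $R$. It is an ideal because $xA_n$ and $yA_n$ lie in $Bxy\subseteq A_n$. The condition $s_{n+1}-s_n\in\m_B^n$ gives $A_{n+1}\subseteq A_n$.

If $bx+cy+dxy$ lies in every $A_n$, then $c\in\m_B$, since otherwise $c$ is a unit and $s_n$ converges to $-b/c\in B$. The coefficient of $y$ also lies in $\m_B$ for every element of
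\[
\m_R^2=\m_B^2\oplus\m_Bx\oplus\m_By\oplus Bxy .
\]
On the other hand, $A_n$ contains $y-s_nx$, whose coefficient of $y$ is $1$. Hence
\[
A_n\not\subseteq\Bigl(\bigcap_{j\ge1}A_j\Bigr)+\m_R^2\qquad\text{for every }n.\qedhere
\]
\end{proof}

\subsection*{Verification of the counterexample}

The DVR $V$ is weakly quasi-complete. Indeed, its ideals are totally ordered by inclusion, so if no member of a chain lies in $\m_V^k$, then the intersection of the chain contains $\m_V^k\ne0$. Applying Lemma~\ref{lem:dual} twice shows that $R=V[x,y]/(x^2,y^2)$ is weakly quasi-complete. By Lemma~\ref{lem:slope}, $R$ is not quasi-complete. Finally, the DVR $\Z_{(p)}$ is not complete, since it is countable and its completion $\Z_p$ is not. This proves Theorem~\ref{thm:main}.\qed

\begin{remark*}
The chain can be written down explicitly. For $V=\Z_{(5)}$, take $s_n=2^{5^{n-1}}$. Euler's theorem gives $s_n^4\equiv1$, and hence $s_{n+1}=s_n^5\equiv s_n$, modulo $5^n$. A limit in $V$ would be a rational number $s$ with $s^4=1$ and $s\equiv2\pmod 5$, and there is none.
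\end{remark*}

\section{Mathematical Proof of the Regular Example}\label{app:regular}

We prove Proposition~\ref{prop:regular}. The DVR below is Nagata's \cite[Appendix~A1, E3.1]{nagata}, and the use of $p$th powers is taken from \cite[Appendix~D]{ju}. Lemma~\ref{lem:slope} takes the place of the Weierstrass division argument given there.

\begin{cited}[{Chevalley, \cite[Lemma~7]{chevalley}}]\label{cited:chevalley}
A complete Noetherian local ring is weakly quasi-complete.
\end{cited}

\begin{cited}[{\cite[Theorems~7.5 and~8.14]{matsumura}}]\label{cited:flat}
Every ideal $I$ of a Noetherian local ring $S$ satisfies $I\widehat S\cap S=I$.
\end{cited}

\subsection*{Construction of the ring}

Put
\[
K=\mathbb{F}_p(u_1,u_2,\dots),\qquad K_n=K^p(u_1,\dots,u_n),\qquad V=\bigcup_{n\ge1}K_n[[t]].
\]
Every nonzero element of $V$ is a unit times a power of the nonunit $t$, so $V$ is a DVR. Since $K[t]\subseteq V$ and $V\cap t^kK[[t]]=t^kV$, its completion is $K[[t]]$. The series $\sum_iu_it^i$ is not in $V$, because $u_{n+1}\notin K_n$ for every $n$. Thus $V$ is not complete.

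The ring $S=V[[x,y]]$ is a regular local ring of dimension three. Its inclusion into $T=K[[t,x,y]]$ becomes an isomorphism modulo $(t^k,x^k,y^k)$ for every $k$, so $\widehat S=T$. Moreover, $f^p\in K^p[[t,x,y]]\subseteq S$ for every $f\in T$.

\subsection*{Verification of the two properties}

Let $(A_n)$ be a descending chain of ideals of $S$ with zero intersection. If $f\in\bigcap_nA_nT$, then Cited Result~\ref{cited:flat} gives $f^p\in A_nT\cap S=A_n$ for all $n$, so $f=0$. Given $k$, Cited Result~\ref{cited:chevalley} therefore provides an $n$ with $A_nT\subseteq\m_S^kT$. Intersecting with $S$ gives $A_n\subseteq\m_S^k$. Hence $S$ is weakly quasi-complete.

Quasi-completeness passes to nonzero quotient rings, as one sees by pulling back a chain of ideals. The quotient $S/(x^2,y^2)=V[x,y]/(x^2,y^2)$ is not quasi-complete by Lemma~\ref{lem:slope}, so neither is $S$. This proves Proposition~\ref{prop:regular}.\qed

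\end{document}
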